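# An exact worst-case staleness margin for max-norm contractive stochastic approximation and tabular Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Almost sure convergence of stochastic approximation with delayed updates is usually proved under conditions that make the delays asymptotically negligible. We determine how much staleness can be tolerated beyond this regime, for max-norm contractions with martingale difference noise and Robbins-Monro learning rates. The age of an update is measured by the learning rates spent on its coordinate since that coordinate was read. To every probability law bounding these ages, we associate a relaxation factor $\omega$, computed from one scalar Volterra equation. If old iterates are eventually discarded, every contraction of modulus $\gamma$ gives almost sure convergence when $\omega(1+\gamma)<2$.

This condition is exact in the worst case over schedules. When it fails, tabular Q-learning can diverge on every finite Markov decision process with discount factor $\gamma$, provided that the target and the updated entry may be read at different times. If they must be read together, it can still diverge on a three-state chain. We also obtain an exact spectral criterion for linear iterations, and characterize the laws that are safe for all discount factors.

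**Keywords:** Stochastic approximation; time-delay systems; Q-learning; chaotic relaxation

## 1 Introduction

In parallel implementations of learning algorithms, a worker reads a shared parameter, computes an increment, and sends it to a server. By the time the increment is added, other workers have changed the parameter. Asynchronous stochastic gradient descent (SGD) [8, 11] and asynchronous reinforcement learning [12] both work in this way. A basic question is how stale the increments may be before convergence is lost.

Mahajan, Niculescu, and Vidyasagar [10] study SGD in which each increment is a random convex combination of past gradients. Using a vector version of the Robbins-Siegmund theorem [14], they prove almost sure convergence for bounded delays, and they propose asynchronous reinforcement learning as the next application. Results for general drifts appear in [2, 3, 13]. In [13] the delays may be unbounded, but the sum of the learning rates over one delay tends to zero. The same is true for bounded delays. In this regime the delay disappears from the limiting dynamics, so these results do not locate a stability margin.

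The classical convergence theorem for Q-learning [18], due to Tsitsiklis [17], allows very general delays in the *target* of an update. However, the value subtracted from the target must be current, which is not the case when workers send increments. Adibi et al. [1] obtain finite-time bounds with stale increments. They assume strong monotonicity in the Euclidean norm, and their admissible product of learning rate and delay is proportional to the monotonicity constant.

For deterministic delay differential equations, more is known. The scalar equation $\dot x(t)=-x(t-h(t))$ is asymptotically stable if $\sup_t h(t)<3/2$, and this constant, due to Myshkis and Yorke, is sharp [16, 20]. Krisztin [9] treats several delays. For linear systems, an exact criterion is known when the diagonal terms are undelayed [7], and sufficient conditions are known when they are delayed [5, 15].

In this paper, we show that worst-case staleness has the same effect as over-relaxation. The relaxation factor $\omega$ depends only on a law that bounds the ages of the updates. The resulting condition, $\omega<2/(1+\gamma)$, has the form found by Chazan and Miranker [4] for over-relaxed asynchronous iterations.

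Our contributions are the following. The convergence results assume martingale difference noise, Robbins-Monro learning rates, and that old iterates are eventually discarded.

- In Sec. 2, we define $\omega$ for an arbitrary law and prove its extremal property. The law may have heavy tails or mass at infinity.
- In Sec. 3, we prove almost sure boundedness and convergence for max-norm contractions when $\omega(1+\gamma)<2$. The coordinates may be updated at unrelated speeds, and the delays may depend on the iterates.
- In Sec. 4, we construct schedules that attain $\omega$. This gives a necessary and sufficient condition for a linear iteration to converge under all admissible schedules.
- In Sec. 5, we obtain the exact worst-case margin of tabular Q-learning, including the boundary case. We also find the exact margin when only the amount of work in flight is bounded.

We write $\mathbb E_n$ for $\mathbb E[\,\cdot\mid\mathcal F_n]$, $\rho(\cdot)$ for the spectral radius, and $(f*g)(t)=\int_0^tf(t-u)g(u)\,du$.

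## 2 The relaxation factor of a delay distribution

### 2.1 Definition and extremal property

Let $\tau$ be a random variable with values in $[0,\infty]$, and let $G(s)=\mathbb P(\tau<s)$. Since $G$ is bounded, the Volterra equation

$$X+G*X=1 \tag{1}$$

has a unique locally bounded solution on $[0,\infty)$. This solution is continuous and $X(0)=1$. Let $T\in(0,\infty]$ be its first zero. The **relaxation factor** of $\tau$ is

$$\omega(\tau):=\int_0^TX(t)\,dt. \tag{2}$$

To interpret it, let $x(t)=1-\int_0^tX$ for $t\ge0$, and $x=1$ on $[-\infty,0]$. By Fubini's theorem, (1) is equivalent to

$$\dot x(t)=-\mathbb E[x(t-\tau)],\quad t>0. \tag{3}$$

Thus $\omega(\tau)$ is the distance traveled by $x$ before it first stops decreasing.

**Lemma 1.** Let $W\ge0$ be bounded and measurable, with $W+G*W\le1$ on $(0,r)$. Then $\int_0^rW\le\omega(\tau)$.

**Proof.** Let $X^\circ=X\mathbf 1_{[0,T)}$. We have $X^\circ+G*X^\circ=1$ on $[0,T)$. For $t\ge T$, monotonicity of $G$ gives

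$$(G*X^\circ)(t)\ge(G*X)(T)=1.$$

Hence $X^\circ+G*X^\circ\ge1$ everywhere, and

$$\int_0^rW\le\big((X^\circ+G*X^\circ)*W\big)(r)=\big(X^\circ*(W+G*W)\big)(r)\le\int_0^\infty X^\circ.\qquad\square$$

### 2.2 Properties and examples

**Proposition 1.**

1. $\omega(\tau)\ge1$, and $\omega$ is nondecreasing in the stochastic order.
2. For $\beta\in(0,1]$, let $\tau_\beta$ equal $\tau/\beta$ with probability $\beta$ and $\infty$ otherwise. Then $\omega(\tau_\beta)=\omega(\tau)/\beta$.
3. $\omega(\tau)=1$ if and only if $\mathbb E[e^{z\tau}]\le z$ for some $z>0$.

The condition in part 3 is the classical criterion for non-oscillation; see [6]. We include a proof.

**Proof.** On $[0,T)$, (1) gives $X\ge1-\omega(\tau)$. If $\omega(\tau)<1$, this forces $T=\infty$ and $\omega(\tau)=\infty$, a contradiction. If another law has distribution function $G'\le G$, then $X+G'*X\le1$ on $[0,T)$, and Lemma 1 gives monotonicity.

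The distribution function of $\tau_\beta$ is $\beta G(\beta s)$. The corresponding solution of (1) is $X(\beta t)$, which proves part 2.

For part 3, the case $\tau=0$ is immediate, so assume $\mathbb P(\tau>0)>0$. If $x>0$ everywhere, then $X>0$ by (3), and $\omega(\tau)\le1$. If $x$ has a first zero $t_0$, then $X>0$ on $[0,t_0]$, and $\omega(\tau)>1$. Substituting $x(t)=\exp(-\int_0^tu)$ in (3), we see that $\omega(\tau)=1$ exactly when

$$u(t)=\mathbb E\Big[\exp\int_{(t-\tau)_+}^tu\Big] \tag{4}$$

has a nonnegative, locally bounded solution on $[0,\infty)$.

If $\mathbb E[e^{z\tau}]\le z$, the Picard iterates of (4) started at zero increase and stay below $z$. Their limit is a solution.

Conversely, suppose that $x>0$. Choose $\delta>0$ with $q=\mathbb P(\tau\ge2\delta)>0$. Integrating (3) over $[t,t+\delta]$ gives $x(t)\ge q\delta\,x(t-\delta)$. Hence $\int_{t-\delta}^tu$ is bounded, and $z=\liminf_{t\to\infty}u(t)$ lies in $[1,\infty)$. Fatou's lemma in (4) gives $z\ge\mathbb E[e^{z\tau}]$. □

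**Example 1 (Constant age).** If $\tau\equiv h$, then

$$X(t)=1+\sum_{j\ge1}\frac{(-1)^j}{j!}(t-jh)_+^j.$$

By Proposition 1, $\omega=1$ exactly when $h\le1/e$. For $h\ge1$, we have $T=h+1$ and $\omega=h+\frac12$. For intermediate $h$, $T$ is a root of a polynomial. For instance, $h=\frac12$ gives $T=\frac52-4^{-1/3}$ and $\omega\approx1.0405$.

**Example 2 (Exponential age).** If $\tau$ is exponential with mean $h$, then $\omega=1$ exactly when $h\le1/4$. Equation (3) becomes $h\ddot x+\dot x+x=0$, with $x(0)=1$ and $\dot x(0)=-1$. For $h>1/4$, its first minimum gives

$$\omega=1+\sqrt h\,\exp\Big(-\frac{\pi-\arctan\nu}{\nu}\Big),\qquad\nu=\sqrt{4h-1}.$$

**Example 3 (A fraction of fresh updates).** If $\tau=0$ with probability $\beta$ and $\tau=\infty$ otherwise, then $\omega=1/\beta$.

## 3 Stochastic approximation with stale increments

### 3.1 Model and assumptions

Let $\theta=(\theta^1,\dots,\theta^p)$, where each block lies in a finite-dimensional normed space. We denote each block norm by $|\cdot|$ and put $\|\theta\|=\max_i|\theta^i|$. This includes weighted max-norms. Given initial values $\theta_0,\dots,\theta_D$, consider

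$$\theta^i_{n+1}=\theta^i_n+\alpha^i_n\Big[d^i_n-\sum_{k=0}^n\lambda^i_{n,k}\theta^i_k+\xi^i_{n+1}\Big],\quad n\ge D. \tag{5}$$

The iterates, the learning rates $\alpha^i_n\in[0,1]$, the targets $d^i_n$, the weights $\lambda^i_{n,k}$, and the noise $\xi^i_n$ are adapted to a filtration $\{\mathcal F_n\}$. For each $i$ and $n$, the weights are nonnegative and sum to one. We set $\alpha^i_n=0$ for $n<D$.

The main example is $d^i_n=\sum_k\lambda^i_{n,k}F^i(\theta_k)$ for a map $F$ with fixed point $\theta_*$. The increment is then a convex combination of past values of $F(\theta)-\theta$, as in [10].

The following assumptions are required almost surely, for every $i$. We begin with the noise and the learning rates.

**(N)** For some constants $\sigma_n$,
$$\mathbb E_n[\xi^i_{n+1}]=0,\qquad\mathbb E_n[|\xi^i_{n+1}|^2]\le\sigma_n^2\big(1+\max_{k\le n}\|\theta_k\|^2\big).$$

**(R)** $\sum_n\alpha^i_n=\infty$ and $\sum_n(\alpha^i_n)^2(1+\sigma_n^2)<\infty$.

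Next, old iterates are eventually discarded, and the targets are contractive.

**(D1)** There are possibly random indices $\kappa_n\le n$, with $\kappa_n\to\infty$, such that $\lambda^i_{n,k}=0$ for $k<\kappa_n$.

**(T)** For some point $\theta_*$ and constants $\gamma_i\ge0$,
$$|d^i_n-\theta^i_*|\le\gamma_i\max_{\kappa_n\le k\le n}\|\theta_k-\theta_*\|.$$

Finally, we quantify staleness. Fix a block and omit its index. Its *clock* is $t_n=\sum_{k<n}\alpha_k$, and $n(t)$ denotes the index with $t_{n(t)}\le t<t_{n(t)+1}$. As in [13, 19], we measure the *age* of iterate $k$ at step $n$ by $t_n-t_k$. The fraction of update $n$ that is younger than $s$ is

$$\Lambda_n(s)=\sum_k\lambda_{n,k}\mathbf 1\{t_n-t_k<s\}.$$

**(D2)** There is a law $\tau^i$ such that, on the clock of block $i$ and for all $s,\delta>0$,
$$\liminf_{t\to\infty}\frac1\delta\int_t^{t+\delta}\Lambda_{n(u)}(s)\,du\ge\mathbb P(\tau^i<s).$$

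**Remark 1.** Assumption (D2) says that the empirical distribution of the ages is asymptotically dominated by $\tau^i$.

- Bounded delays satisfy it with $\tau^i=0$.
- Ages that are at most $h+o(1)$ satisfy it with $\tau^i\equiv h$.
- Random delays satisfy it if the conditional mean of $\Lambda_n(s)$, given the past and $\alpha_n$, is at least $\mathbb P(\tau^i<s)$. Indeed, by (R), the deviations from these means, weighted by $\alpha_n$, form a convergent martingale series.

### 3.2 A pathwise bound

**Lemma 2.** Consider one block with deterministic rates $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and weights satisfying (D1) and (D2) with $\omega=\omega(\tau)<\infty$. Suppose that

$$y_{n+1}=y_n+\alpha_n\Big[d_n-\sum_k\lambda_{n,k}y_k\Big] \tag{6}$$

for all large $n$. Let $R_n>0$ be nondecreasing, and suppose that $A=\limsup|y_n|/R_n$ and $B=\limsup|d_n|/R_n$ are finite. Then

$$A\le\omega B+(\omega-1)A. \tag{7}$$

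**Proof.** We first write $y_N$ as a single over-relaxed step, and then bound the size of that step.

*Step 1: representation.* Fix $L>0$. For large $N$, let $N_0=n(t_N-L)$, and note that $N_0\to\infty$ with $N$. Put $w_{N-1}=1$ and $w_k=0$ for $k<N_0$. Working backward, define

$$q_k=\sum_{n=k}^{N-1}\alpha_nw_n\lambda_{n,k}\quad(k<N),\qquad w_{k-1}=(w_k-q_k)_+\quad(N_0<k<N).$$

This is well defined because $q_k$ involves only $w_k,\dots,w_{N-1}$. The sequence $w_k$ is nondecreasing, with values in $[0,1]$. Let

$$S_N=\sum_{n<N}\alpha_nw_n=\sum_{k<N}q_k.$$

Multiplying (6) by $w_n$ and summing by parts gives

$$y_N=\sum_{n<N}\alpha_nw_nd_n+\sum_{k<N}g_ky_k,\qquad g_k=w_k-w_{k-1}-q_k. \tag{8}$$

We have $g_k\le0$ for $k\ne N_0$, and $g_{N_0}\le w_{N_0}\le S_N/L$. Since $\sum_kg_k=1-S_N$,

$$\sum_k|g_k|\le S_N-1+2S_N/L.$$

By (D1), the smallest index with a nonzero coefficient in (8) tends to infinity with $N$. Suppose that

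$$\limsup_{N\to\infty}S_N\le\omega. \tag{9}$$

Dividing (8) by $R_N$ then gives $A\le\omega B+(\omega-1+2\omega/L)A$. Letting $L\to\infty$ proves (7).

*Step 2: proof of (9).* If $w_k>0$, no truncation has occurred between $N-1$ and $k$. Therefore

$$1-w_k=\sum_{k<j<N}q_j=\sum_{k<n<N}\alpha_nw_n\sum_{j>k}\lambda_{n,j}. \tag{10}$$

Define $W_N(r)=w_{n(t_N-r)}$ for $0<r\le L$, and let $\varepsilon_N=\sup_{n\ge N_0}\alpha_n$. Each $W_N$ is nonincreasing, and $S_N\le\int_0^LW_N+\varepsilon_N$. By Helly's selection theorem, there is a subsequence along which $S_N$ tends to its upper limit and $W_N\to W$ pointwise.

Fix $r$ with $W(r)>0$, and let $k=n(t_N-r)$. Then (10) applies for large $N$ in the subsequence. Let $0<u<r$ and $n=n(t_N-u)$, so that $t_n\ge t_N-u-\varepsilon_N$. If $t_n-t_j<r-u-\varepsilon_N$, then $t_j>t_N-r\ge t_k$, and so $j>k$. Hence (10) gives

$$1\ge W_N(r)+\int_0^rW_N(u)\,\Lambda_{n(t_N-u)}(r-u-\varepsilon_N)\,du.$$

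Divide $(0,r]$ into $J$ intervals of length $\delta$. Once $\varepsilon_N\le\delta$, the integrand on the $j$-th interval is at least $W_N(j\delta)\Lambda_{n(t_N-u)}(r-(j+1)\delta)$. Applying (D2) to each interval, we get

$$1\ge W(r)+\sum_{j=1}^J\delta\,W(j\delta)\,G(r-(j+1)\delta).$$

Both $W$ and $G$ are bounded and monotone, so the sum tends to $(G*W)(r)$ as $J\to\infty$. Thus $W+G*W\le1$ on the interval where $W>0$. Lemma 1 gives $\int_0^LW\le\omega$, and (9) follows by bounded convergence. □

### 3.3 Almost sure convergence

We use the following form of the Robbins-Siegmund theorem [14]. If nonnegative adapted processes satisfy $\mathbb E_n[Z_{n+1}]\le Z_n+Y_n-V_n$ and $\sum_nY_n<\infty$ almost surely, then almost surely $Z_n$ converges and $\sum_nV_n<\infty$.

**Theorem 1.** Suppose that (N), (R), (D1), (T), and (D2) hold, and that

$$\omega(\tau^i)\,(1+\gamma_i)<2\quad\text{for every }i. \tag{11}$$

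Then $\theta_n\to\theta_*$ almost surely.

**Proof.** After a translation, we may assume $\theta_*=0$. Let

$$R_n=\max\{1,\|\theta_0\|,\dots,\|\theta_n\|\},\qquad\eta=\max_i\big[\omega(\tau^i)(1+\gamma_i)-1\big]<1.$$

Following Tsitsiklis [17], we separate the noise by passing it through an undelayed filter. Let $\zeta^i_n=0$ for $n\le D$, and

$$\zeta^i_{n+1}=(1-\alpha^i_n)\zeta^i_n+\alpha^i_n\xi^i_{n+1}.$$

Put $Z_n=|\zeta^i_n|_2^2/R_n^2$, where $|\cdot|_2$ is a Euclidean norm on the block. Since $R_{n+1}\ge R_n$, assumption (N) gives a constant $C$ such that

$$\mathbb E_n[Z_{n+1}]\le Z_n-\alpha^i_nZ_n+C(\alpha^i_n)^2\sigma_n^2.$$

Hence $Z_n$ converges and $\sum_n\alpha^i_nZ_n<\infty$. By (R), $\zeta^i_n/R_n\to0$ almost surely.

Fix a sample path on which this and the assumptions hold. The sequence $y^i_n=\theta^i_n-\zeta^i_n$ satisfies (6) with target

$$\tilde d^i_n=d^i_n+\zeta^i_n-\sum_k\lambda^i_{n,k}\zeta^i_k.$$

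By (D1), $\tilde d^i_n=d^i_n+o(R_n)$. Lemma 2 therefore applies to each block with $A\le1$ and $B\le\gamma_i$. It gives

$$\limsup_n\|\theta_n\|/R_n\le\eta<1.$$

Whenever $R_n>R_{n-1}$, we have $\|\theta_n\|=R_n$. So $R_n$ is eventually constant. The iterates are thus bounded, and $\zeta^i_n\to0$.

Now let $U=\limsup_n\|\theta_n\|$, and apply Lemma 2 with the constant sequence $1$ in place of $R_n$. For each block, $A\le U$, and $B\le\gamma_iU$ by (T). Hence $U\le\eta U$, so $U=0$. □

**Remark 2.** Theorem 1 covers the delayed SGD iteration of [10], with unbounded delays, when the objective $J$ is $\ell$-smooth and $\mu$-strongly convex. Take one Euclidean block, $\bar\ell=(\ell+\mu)/2$, $F(\theta)=\theta-\nabla J(\theta)/\bar\ell$, and rates $\bar\ell\alpha_n\le1$. The modulus of $F$ is $(\ell-\mu)/(\ell+\mu)$. If $\tau$ bounds the ages on the clock $\sum\alpha_n$, then (11) reads $\omega(\bar\ell\tau)<1+\mu/\ell$. We do not claim that this condition is sharp for gradient maps when $\mu<\ell$.

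## 4 Sharpness of the convergence condition

### 4.1 Schedules that attain the relaxation factor

Throughout this section, $a_n\in(0,1)$ is any deterministic sequence with

$$\sum_na_n=\infty,\qquad\sum_na_n^2<\infty. \tag{12}$$

We consider updates that each read a single iterate $k_n$. An *epoch* is an interval of steps $N\le n<N'$ in which $N\le k_n\le n$. If the target $d$ is constant during an epoch, then by linearity the recursion $y_{n+1}=y_n+a_n(d-y_{k_n})$ gives

$$y_{N'}=y_N+\varphi\,(d-y_N).$$

The number $\varphi$ does not depend on $y_N$ or $d$. We call it the *factor* of the epoch.

**Lemma 3.** Let $\bar\omega\le\omega(\tau)$ be finite. There are consecutive epochs $[n_m,n_{m+1})$, $m\ge1$, with $n_1\ge1$, whose reads satisfy (D2) for $\tau$ and whose factors satisfy

$$\varphi_m\ge\bar\omega,\qquad\sum_m(\varphi_m-\bar\omega)=\infty. \tag{13}$$

**Proof.** *Step 1: one epoch.* Consider any law, with associated functions $G$, $X$, and $x$. There is a deterministic sequence $s_n\in[0,\infty]$ such that

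$$\sum_na_n\big(\mathbf 1\{s_n<s\}-G(s)\big)\ \text{ converges for every rational }s>0. \tag{14}$$

Indeed, by (12), independent samples from the law have this property almost surely.

Fix $L>0$. Start an epoch at $N$ and end it at the first $N'$ with $t_{N'}\ge t_N+L$. Let $k_n$ be the smallest $k\in[N,n]$ with $t_n-t_k\le s_n$. We claim that the factor of this epoch tends to $\int_0^LX$ as $N\to\infty$.

Take $y_N=1$ and $d=0$. Let $x_N(u)$ be the linear interpolation of $y_n$ at clock time $t_N+u$, extended by $1$ to $[-\infty,0]$. By Gronwall's inequality, these functions are uniformly bounded and uniformly Lipschitz during the epoch. Since $a_n\to0$,

$$x_N(u)=1-\int_0^ux_N\big(v-s_{n(t_N+v)}\big)\,dv+o(1),\quad0\le u\le L.$$

By (14), the image of Lebesgue measure on $[0,u]$ under $v\mapsto(v,s_{n(t_N+v)})$ converges weakly to the product of Lebesgue measure and the given law. Therefore every uniform limit point of $x_N$ solves (3). By the Arzelà-Ascoli theorem and uniqueness, $x_N\to x$. The factor $1-y_{N'}$ thus tends to $1-x(L)=\int_0^LX$.

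*Step 2: concatenation.* Let $\beta_j=j/(j+1)$, and apply Step 1 to the law $\tau_{\beta_j}$ of Proposition 1. Since $\omega(\tau_{\beta_j})>\bar\omega$, there are $L_j$, $\epsilon_j>0$, and $N_j\ge1$ such that every epoch of this type and length $L_j$, started at or after $N_j$, has factor at least $\bar\omega+\epsilon_j$.

Enumerate the positive rationals. Increase $N_j$ so that, for the first $j$ of them, every sum of consecutive terms of (14) beyond $N_j$ has modulus at most $1/j$.

Start at $n_1=N_1$. In stage $j$, run epochs of type $j$. Continue until the stage contains at least $1/\epsilon_j$ epochs, has lasted at least $j$ units of clock time, and has passed $N_{j+1}$. Then (13) holds.

A late window of fixed length meets at most two stages. The age of each read is at most the corresponding $s_n$. Moreover, the distribution functions of $\tau_{\beta_j}$ converge pointwise to that of $\tau$, by left continuity. Hence (D2) holds for rational $s$. It follows for all $s$ by monotonicity and left continuity. □

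**Remark 3.** If $\bar\omega<\omega(\tau)$, one infinite stage with the law $\tau$ itself suffices. For $\tau\equiv h$, all ages are then at most $h$, and updates arrive in the order in which they were read. The schedule is a pipeline of latency $h$ that is restarted periodically.

### 4.2 An exact criterion for linear iterations

Let the blocks be scalars, let $K$ be a real $p\times p$ matrix, and let

$$d^i_n=\sum_jK_{ij}\,\theta^j_{l^{ij}_n},\qquad\kappa_n\le l^{ij}_n\le n. \tag{15}$$

Thus the coordinates entering a target may be read at different times. Fix laws $\tau^i$ with finite relaxation factors, and define the nonnegative matrix

$$M=\Omega|K|+\Omega-I,\qquad\Omega=\operatorname{diag}(\omega(\tau^i)),$$

where $|K|$ is the entrywise absolute value.

**Theorem 2.** The iteration (5), (15) converges to zero almost surely, for all initial values and all schedules and noise satisfying (N), (R), (D1), and (D2), if and only if $\rho(M)<1$. If $\rho(M)\ge1$, there is an unbounded noiseless trajectory with $D=1$.

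**Proof.** If $\rho(M)<1$, then $v=(I-M)^{-1}\mathbf 1$ is positive and satisfies $Mv<v$. Give block $i$ the norm $|\theta^i|/v_i$. Then (T) holds with $\gamma_i=(|K|v)_i/v_i$, and $Mv<v$ is condition (11). Theorem 1 applies.

Suppose that $\rho(M)\ge1$. As in [4], we choose the reads so that their signs reinforce each other. Apply Lemma 3 to each coordinate with $\bar\omega=\omega(\tau^i)$, omitting the learning rates before its first epoch. In round $m$, the coordinates run their $m$-th epochs one after another. Let $\Phi_m\ge\Omega$ be the diagonal matrix of the factors.

Put $z_0=\theta_0=\mathbf 1$ and $z_1=\theta_1=-\mathbf 1$, and let $z_m$ be the iterate at the start of round $m$. Write $K=K^+-K^-$ for the positive and negative parts. During round $m$, use the target $K^+z_{m-1}-K^-z_m$, which has the form (15). The vectors $b_m=(-1)^mz_m$ satisfy

$$b_{m+1}=\Phi_m(K^+b_{m-1}+K^-b_m)+(\Phi_m-I)b_m. \tag{16}$$

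We show that (16) is unbounded whenever $b_0,b_1>0$. All $b_m$ are nonnegative. Restrict to an irreducible principal submatrix of $M$ with spectral radius at least one, which turns (16) into an inequality $\ge$. Let $u,v>0$ be left and right Perron vectors of this submatrix, scaled so that $v\le b_0,b_1$. By induction, $b_m\ge v$ for all $m$.

Let $V_m=u^\top(b_m+\Omega K^+b_{m-1})$. Then

$$V_{m+1}-V_m\ge u^\top(M-I)b_m+u^\top(\Phi_m-\Omega)b_m\ge u^\top(\Phi_m-\Omega)v.$$

By (13), $V_m\to\infty$. □

**Remark 4.** For $\tau^i=0$, the criterion is the Chazan-Miranker condition $\rho(|K|)<1$. For $K=0$ and $\tau^i\equiv h$, it is the Myshkis-Yorke condition $h<3/2$.

## 5 Q-learning with delayed updates

Consider a finite Markov decision process (MDP) with discount factor $\gamma\in(0,1)$, rewards of finite variance, and optimal action-value function $Q^*$. Starting from a table $Q_0$, each state-action pair $i$ is updated by

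$$Q_{n+1}(i)=Q_n(i)+\alpha^i_n\Big[r^i_{n+1}+\gamma\max_aQ_{l^i_n}(s^i_{n+1},a)-Q_{k^i_n}(i)\Big]. \tag{17}$$

The learning rates and the read times $k^i_n,l^i_n\le n$ are $\mathcal F_n$-measurable. Whenever $\alpha^i_n>0$, the sample $(r^i_{n+1},s^i_{n+1})$ has, given $\mathcal F_n$, the reward and transition law of pair $i$. The schedule may therefore depend on past iterates, but not on the content of samples still in flight.

The case $l^i_n=k^i_n$ describes a worker that uses one snapshot of the table. Different read times allow a separate target table. The setting of [17] has $k^i_n=n$.

We call a schedule **$\tau$-admissible** if, almost surely and for every pair $i$:

- $\alpha^i_n\in[0,1]$, $\sum_n\alpha^i_n=\infty$, and $\sum_n(\alpha^i_n)^2<\infty$;
- $k^i_n\to\infty$ and $l^i_n\to\infty$;
- the reads $k^i_n$ satisfy (D2) with the law $\tau$.

### 5.1 The exact margin

**Theorem 3.** Fix a law $\tau$ and a discount factor $\gamma\in(0,1)$.

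1. If $\omega(\tau)(1+\gamma)<2$, then $Q_n\to Q^*$ almost surely, for every MDP as above, every initial table, and every $\tau$-admissible schedule.

Suppose instead that $\omega(\tau)(1+\gamma)\ge2$, and let $a_n\in(0,1)$ satisfy (12).

2. There is a deterministic $\tau$-admissible schedule with $\alpha^i_n=a_n$ for all $i$ that has the following property. For every such MDP, every table $Q$, and all but countably many $c\in\mathbb R$, the iterates started at $Q+c\mathbf 1$ are almost surely unbounded.
3. There is a deterministic MDP with three states and one action, and a $\tau$-admissible schedule with $l^i_n=k^i_n$, for which the iterates from some initial table are unbounded. In this schedule, the successive updates of each state use the rates $a_0,a_1,\dots$.

**Proof.** *Part 1.* Let $H$ be the Bellman optimality operator. Then (17) has the form (5) with $d^i_n=(HQ_{l^i_n})(i)$. Since $H$ is a max-norm contraction with modulus $\gamma$, (T) holds. The centered sample satisfies (N) with constant $\sigma_n$, where we set the noise to zero when $\alpha^i_n=0$. Theorem 1 applies.

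For the remaining parts, take the epochs of Lemma 3 with $\bar\omega=2/(1+\gamma)>1$.

*Part 2.* All pairs use the same reads. For $n<n_1$, let $k_n=l_n=n$. In epoch $m$, take $k_n$ from Lemma 3 and let $l_n=n_{m-1}$, where $n_0\in\{0,n_1\}$ will be chosen below. Consider the scalar recursion

$$\chi_{n+1}=\chi_n+a_n(\gamma\chi_{l_n}-\chi_{k_n}),\qquad\chi_0=1.$$

The numbers $b_m=(-1)^m\chi_{n_m}$ satisfy (16) with $p=1$ and $K=\gamma$. The argument following (16), with $\Omega=\bar\omega$ and $M=1$, shows that positive initial pairs $(b_0,b_1)$ give unbounded solutions. So the initial pairs giving bounded solutions form a proper subspace of $\mathbb R^2$.

The two choices of $n_0$ give the pairs $(1,-\chi_{n_1})$ and $(\chi_{n_1},-\chi_{n_1})$. These are linearly independent because $0<\chi_{n_1}<1$. We can therefore choose $n_0$ so that $\chi_n$ is unbounded.

Now run (17) from $Q$ and from $Q+c\mathbf 1$ with the same samples. By induction, the two runs differ by exactly $c\chi_n\mathbf 1$. Hence, on each sample path, at most one value of $c$ gives bounded iterates. The events of boundedness for different $c$ are disjoint, so only countably many have positive probability.

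*Part 3.* Let the states be the integers modulo $3$. State $i$ moves to $i+1$ with zero reward. First give each state $n_1$ undelayed updates, one state at a time. These updates are invertible linear maps, since $a_n<1$. We may thus prescribe the resulting table by choosing $Q_0$.

Then let the states $1,2,0$ run their first epochs in turn, then their second epochs, and so on, always with $l^i_n=k^i_n$. During an epoch of state $i$, the entry $Q(i+1)$ does not change, so the target is constant.

Let $z_j$ be the value produced by the $j$-th of these runs. Let $z_{-2},z_{-1},z_0$ be the prescribed values at states $1,2,0$. With $\psi_j=\varphi_{\lceil j/3\rceil}$, the numbers $b_j=(-1)^jz_j$ satisfy

$$b_j=\psi_j\gamma\,b_{j-2}+(\psi_j-1)\,b_{j-3}.$$

Choose $b_{-2}=b_{-1}=b_0=1$. Since $\psi_j\ge\bar\omega$, all $b_j$ are at least one. Let $V_j=b_j+b_{j-1}+(\bar\omega-1)b_{j-2}$. Using $2-\bar\omega=\bar\omega\gamma$, we obtain

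$$V_j-V_{j-1}=(\psi_j-\bar\omega)(\gamma b_{j-2}+b_{j-3})\ge\psi_j-\bar\omega.$$

By (13), $V_j\to\infty$. □

Combining Theorem 3 with Proposition 1 gives the following.

**Corollary 1.** Q-learning converges almost surely for all finite discounted MDPs with rewards of finite variance, all initial tables, and all $\tau$-admissible schedules if and only if $\mathbb E[e^{z\tau}]\le z$ for some $z>0$.

In particular, no law without an exponential moment is safe for all discount factors, however small its mean. The examples of Sec. 2 give the following margins.

| Law bounding the ages | Convergence under all admissible schedules |
|---|---|
| Constant $h\le1/e$ | for every $\gamma<1$ |
| Constant $h=1/2$ | exactly when $\gamma<0.922\ldots$ |
| Constant $h\ge1$ | exactly when $h<\dfrac{3-\gamma}{2(1+\gamma)}$ |
| Exponential with mean $h\le1/4$ | for every $\gamma<1$ |
| A fraction $\beta$ fresh, the rest unrestricted | exactly when $\beta>\dfrac{1+\gamma}2$ |

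For instance, suppose that the $j$-th update of each pair uses the rate $1/j$. It may then subtract the entry as it stood after only $0.7j$ updates, whatever the discount factor, because $\ln(1/0.7)<1/e$.

### 5.2 Bounding only the work in flight

For asynchronous SGD with suitably chosen learning rates, guarantees can depend on the number of workers instead of the maximal delay [8, 11]. The corresponding assumption here bounds the total learning rate of the updates that have been read but not yet applied.

**(D2′)** For each block $i$, there is a constant $c_i\ge0$ such that, almost surely,
$$\limsup_{k\to\infty}\sum_{n>k}\alpha^i_n\sum_{j\le k}\lambda^i_{n,j}\le c_i.$$

**Theorem 4.** Theorems 1, 2, and 3 remain true when (D2) is replaced by (D2′) and $\omega(\tau^i)$ is replaced by $1+c_i$. In particular, with a common bound $c$, Q-learning converges under all such schedules if and only if

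$$c<\frac{1-\gamma}{1+\gamma}.$$

**Proof.** Assumption (D2) enters only through (9) and Lemma 3, so it suffices to prove these with $\omega=1+c$.

For (9), let $k$ be the smallest index with $w_k>0$. Identity (10) gives

$$1\ge S_N-\alpha_k-\sum_{n>k}\alpha_n\sum_{j\le k}\lambda_{n,j}.$$

Since $k\ge N_0\to\infty$, we get $\limsup_NS_N\le1+c$.

For Lemma 3, take $n_1=1$. Begin epoch $m$ with undelayed updates, until the product $P_m$ of their terms $1-a_n$ is at most $1/m$. Then apply updates that all read the first iterate of the epoch, until their total learning rate $C_m$ first reaches $c+2/m$. The sum in (D2′) is at most $C_m$ during this epoch, and $C_m\to c$. The factor of the epoch is

$$\varphi_m=1-P_m+C_m\ge1+c+1/m,$$

which gives (13) for every $\bar\omega\le1+c$. □

**Remark 5.** The two ways of limiting staleness behave differently as $\gamma\to1$. The tolerable work in flight tends to zero like $(1-\gamma)/2$, whereas ages up to $1/e$ remain safe. Thus a limit on the age of updates gives a guarantee independent of the horizon, and a positive limit on the work in flight does not.

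## 6 Conclusion

For max-norm contractions, we showed that stale increments act in the worst case as over-relaxation by the factor $\omega(\tau)$. This yields an exact convergence criterion for tabular Q-learning, for every discount factor and every law bounding the ages. It also yields an exact spectral criterion for linear iterations with a different law on each coordinate.

These margins are taken over all admissible schedules. A particular schedule, such as uniform sampling with single snapshots and independent delays, may tolerate more staleness, and we have not determined its margin. Two further questions are finite-time rates near the margin, and the exact margin for the nonconvex SGD iteration of [10], where no contraction is available.
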